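# A Leave-One-Out Proof of Asymptotic Normality for a High-Dimensional Cramér–von Mises Statistic

Claude

*Autonomous unpublished manuscript*

*Abstract:* Qiu, Xu and Zhu (2021) showed that a sum of marginal two-sample Cramér–von Mises statistics, evaluated at an independent reference sample and scaled by the true standard deviation of its leading term, is asymptotically standard normal. They assume equal marginals, comparable sample sizes, and three conditions on kernel moments. We give a short proof that uses no limit theorem for dependent variables. Deleting one observation yields a differential equation for the characteristic function, and a single fourth-moment expansion for independent summands controls both error terms. The proof dispenses with comparable sample sizes and with part of one moment condition. For comparable sample sizes, it extends to their local alternatives. An example shows that their conditions alone do not justify replacing the true variance by their estimate.

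*Key words and phrases:* Characteristic function, Cramér–von Mises test, high dimension, leave-one-out, two-sample test, U-statistics.

## 1. Introduction

Let $\mathbf x_1,\dots,\mathbf x_m$ and $\mathbf y_1,\dots,\mathbf y_n$ be independent random samples from distributions $F$ and $G$ on $\mathbb R^p$, with marginals $F_k$ and $G_k$. Put $N=m+n$ and $H=(mF+nG)/N$. To test

$$H_0:\ F_k=G_k\quad\text{for all }1\le k\le p,$$

Qiu, Xu and Zhu (2021), hereafter QXZ, use a U-statistic estimate $\widehat Q$ of

$$Q=\sum_{k=1}^p\int (F_k-G_k)^2\,dH_k .$$

Their main result, Theorem 1, is the asymptotic normality of $\widehat Q$ under $H_0$ and Conditions (C1)–(C4) below. Because $H_0$ concerns only the marginals, a proof must allow $F\ne G$.

Several methods lead to normal limits for degenerate U-statistics. Hall (1984) applies a martingale central limit theorem, after showing that the sum of the conditional variances concentrates. Chen and Qin (2010) and Gao and Shao (2021) use martingales in two-sample problems, and QXZ do so after a Hoeffding decomposition. The criterion of de Jong (1987) calls for the fourth moment of the whole statistic. Rinott and Rotar (1997) and Döbler and Peccati (2017) use exchangeable pairs, and Privault and Serafin (2020) use chaos expansions. These three papers again require the variance of a sum of conditional second moments. Wang and Xu (2022) replace the observations by Gaussian ones, and then analyze a Gaussian quadratic form. Each route thus combines a general approximation theorem with a calculation on the whole statistic.

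We prove Theorem 1 of QXZ without either ingredient. The leading term of $\widehat Q$ is a sum over pairs of observations, and we call the terms involving one given observation a *row*. The point is that the conditional variance of each row concentrates by itself, so no covariance between rows is needed. A row is a sum of conditionally independent variables, and one elementary expansion gives both this concentration and a Lyapunov bound. Beyond Taylor's formula and standard moment inequalities, we use only Lévy's continuity theorem and Slutsky's lemma.

The underlying devices are not new. Deleting an observation goes back to Stein (1972), and is developed systematically by Chen and Röllin (2010). The differential equation for the characteristic function is the method of Tikhomirov (1980), and term-by-term control of conditional variances goes back to Bernstein (1927). The closest recent work is Liu (2026), who treats degenerate U-statistics of dependent data by Stein couplings, and Privault and Serafin (2020, Theorem 6.3), whose bound involves the same rows and conditional variances as ours. We use no result from these papers.

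Section 2 defines the statistic, outlines the argument, and states the theorems. Section 3 gives an example concerning the estimated variance, and Section 4 concludes. Complete proofs are in the Supplementary Material that follows. The proof of the main theorem is Section S1.

## 2. The Statistic and Its Limit

### 2.1. The U-statistic estimate of $Q$

As in QXZ, let $\mathbf z_r=(Z_{r1},\dots,Z_{rp})^{\mathrm T}$, for $r=1,\dots,N$, be a random sample from $H$, independent of the other two samples. Assume $m,n\ge2$, and pool the data as

$$(\xi_1,\dots,\xi_N)=(\mathbf x_1,\dots,\mathbf x_m,\mathbf y_1,\dots,\mathbf y_n).$$

There are three kinds of pairs $i\neq j$, to which we give the weights

$$a_{ij}=\begin{cases}2/\{m(m-1)\},& i,j\le m,\\ 2/\{n(n-1)\},& i,j>m,\\ -2/(mn),&\text{otherwise.}\end{cases}$$

The statistic of QXZ is then

$$\widehat Q=\frac1N\sum_{r=1}^N\sum_{k=1}^p\sum_{i<j}a_{ij}\,I(\xi_{ik}\le Z_{rk})\,I(\xi_{jk}\le Z_{rk}).\tag{2.1}$$

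### 2.2. Notation

Let $\psi_i(k,z)=I(\xi_{ik}\le z)-\mathrm{pr}(\xi_{ik}\le z)$. Let $\mu$ be the measure on $\{1,\dots,p\}\times\mathbb R$ that equals $H_k$ on the $k$th line. For $i\ne j$, define

$$\omega_{ij}(\mathbf z_r)=\sum_{k=1}^p\psi_i(k,Z_{rk})\psi_j(k,Z_{rk}),\qquad \varphi_{ij}=E\{\omega_{ij}(\mathbf z_1)\mid\xi_i,\xi_j\}=\int\psi_i\psi_j\,d\mu ,$$

and $\sigma_{ij}^2=E\varphi_{ij}^2$. Our subscripts label observations, whereas those of QXZ label the kind of pair. Further, put

$$\widehat T_1=\frac1N\sum_{r=1}^N\sum_{i<j}a_{ij}\omega_{ij}(\mathbf z_r),\qquad \widehat T_{1,1}=\sum_{i<j}a_{ij}\varphi_{ij}.$$

Integrating out either $\xi_i$ or $\xi_j$ annihilates both $\omega_{ij}$ and $\varphi_{ij}$. Terms belonging to different pairs are therefore orthogonal, and

$$s^2\overset{\rm def}{=}\operatorname{var}(\widehat T_{1,1})=\sum_{i<j}a_{ij}^2\sigma_{ij}^2 .\tag{2.2}$$

A primed index, as in $\varphi_{i'j}$, means that $\xi_i$ is replaced by an independent copy $\xi_i'$. We write $\|X\|=(EX^2)^{1/2}$.

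### 2.3. Outline of the argument

Under $H_0$ we have $\widehat Q=\widehat T_1$, and averaging over the reference sample brings $\widehat T_1$ close to $\widehat T_{1,1}$. Let $W=\widehat T_{1,1}/s$, let $R_i$ be the sum of its $i$th row, and write $\iota=\sqrt{-1}$. Because $W-R_i$ does not involve $\xi_i$, a first-order expansion shows that $E(R_ie^{\iota tW})$ is close to $\iota t\,E(R_i^2)\,E(e^{\iota tW})$. Summing over $i$ gives, up to a small error, the equation $f'(t)=-tf(t)$ for the characteristic function of $W$.

### 2.4. The asymptotic behavior of $\widehat Q/s$

The set $\mathcal P=\{(1,2),(m+1,m+2),(1,m+1)\}$ contains one pair $(i,j)$ of each kind. Assuming $\sigma_{ij}>0$, as is implicit in QXZ, define

$$\nu_1=\sum_{\mathcal P}\frac{E\omega_{ij}^2(\mathbf z_1)}{\sigma_{ij}^2},\qquad \nu_2=\sum_{\mathcal P}\frac{\|E(\varphi_{ij}^2\mid\xi_i)\|^2}{\sigma_{ij}^4},$$

$$\nu_3=\sum_{\mathcal P}\frac{\|E(\varphi_{ij}\varphi_{ij'}\mid\xi_j,\xi_j')\|^2}{\sigma_{ij}^4},\qquad \nu_4=\sum_{\mathcal P}\frac{E\varphi_{ij}^4}{\sigma_{ij}^4}.$$

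The numerator in $\nu_3$ equals $E(\varphi_{ij}\varphi_{ij'}\varphi_{i'j}\varphi_{i'j'})$, so it is symmetric in $i$ and $j$. All limits are taken as $p$ and $\min(m,n)$ diverge. The conditions of QXZ are as follows.

(C1) $m/N\to c\in(0,1)$.

(C2) $\nu_1/m\to0$.

(C3) $\nu_3\to0$.

(C4) $(\nu_2+\nu_4/m)/m\to0$.

We need only their immediate consequence

$$\nu_1/N\to0,\qquad \nu_3\to0,\qquad \nu_4/\min(m,n)^2\to0.\tag{2.3}$$

**Theorem 1.** *Assume (C1)–(C4), or more generally (2.3). Under $H_0$, the ratio $\widehat Q/\{\operatorname{var}(\widehat T_{1,1})\}^{1/2}$ converges in distribution to $N(0,1)$.*

To describe the local alternatives of QXZ, let $D_k=F_k-G_k$ and

$$\lambda_{ir}=\sum_kD_k(Z_{rk})\psi_i(k,Z_{rk}),\qquad \kappa_r=\sum_kD_k^2(Z_{rk}),$$

$$\nu_5=\sum_{i\in\{1,m+1\}}\left\{\frac{E\lambda_{i1}^2}{n^2}+\frac{\|E(\lambda_{i1}\mid\xi_i)\|^2}{n}\right\}+\frac{\operatorname{var}(\kappa_1)}n .$$

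**Theorem 2.** *Assume (C1), (2.3), and $\nu_5=o(s^2)$. Then $(\widehat Q-Q)/s$ converges in distribution to $N(0,1)$.*

This is Theorem 3 of QXZ with the true variance in place of the estimated one. The next section explains the change.

## 3. An Example

Write $J_{ikr}=I(\xi_{ik}\le Z_{rk})$. A bar with superscript $(ij)$ denotes an average over the sample containing $\xi_i$, with the indices $i$ and $j$ left out. The variance estimate of QXZ is

$$\widehat s^{\,2}=\sum_{i<j}\frac{a_{ij}^2}{N(N-1)}\sum_{r\ne q}b_{ijr}b_{jiq},\qquad b_{ijr}=\sum_k\big(J_{ikr}-\bar J^{(ij)}_{kr}\big)J_{jkr}.\tag{3.1}$$

As in the estimate of Chen and Qin (2010), one factor in each product is left uncentered. This matters when very many coordinates are weakly correlated.

Take $m=n$, $p=m^{12}$, and $\delta=m^{-4}$. Generate an observation from $F=G$ by first drawing a fair sign $\eta$. Given $\eta$, let the coordinates be independent, equal to $0$ with probability $(1+\delta\eta)/2$, and equal to $1$ otherwise.

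**Proposition 1.** *In this example, $H_0$ and (C1)–(C4) hold and $\nu_5=0$. However, $\widehat s^{\,2}/(m^3s^2)\to1/2$ and $\widehat Q/\widehat s\to0$ in probability.*

Theorems 2 and 3 of QXZ, which concern $\widehat s^{\,2}$, therefore need a further assumption. Their Theorem 1 is unaffected. The example is discrete and has $p$ far larger than $m$, so it says nothing against the settings of their simulations.

## 4. Conclusion

Under (2.3), the null limit of $\widehat Q/s$ can be derived one row at a time, with the same calculation for both samples. Neither (C1) nor the requirement on $\nu_2$ is needed. The latter is superfluous because the kernel is an inner product. Like the theorem of QXZ, our results assume an independent reference sample, and do not cover reuse of the pooled data in that role.

## Supplementary Material

### S1. Proof of Theorem 1

For fixed $(m,n,p)$, the kernels are bounded and $\mu$ is finite. This justifies all interchanges of integrals and derivatives below.

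**Step 1: Removing the reference sample.** For every $i$, we have $\sum_{j\ne i}a_{ij}=0$. Hence $\sum_{i<j}a_{ij}c_ic_j$ is unchanged when one number is subtracted from all the $c_i$. Under $H_0$, subtracting $F_k(Z_{rk})=G_k(Z_{rk})$ from the indicators in (2.1) gives $\widehat Q=\widehat T_1$. This is our only use of $H_0$.

Given the $\xi_i$, the variable $\widehat T_1$ is an average of $N$ independent and identically distributed terms with mean $\widehat T_{1,1}$. By orthogonality,

$$E(\widehat T_1-\widehat T_{1,1})^2\le\frac1N\sum_{i<j}a_{ij}^2E\omega_{ij}^2(\mathbf z_1)\le\frac{\nu_1}{N}s^2=o(s^2).$$

It therefore suffices to show that $W=\widehat T_{1,1}/s$ is asymptotically standard normal.

**Step 2: Leaving one observation out.** Put

$$w_{ij}=\frac{a_{ij}\varphi_{ij}}s,\qquad R_i=\sum_{j\ne i}w_{ij},\qquad V_i=E(R_i^2\mid\xi_j,\ j\ne i),\qquad v_i=ER_i^2=\sum_{j\neq i}Ew_{ij}^2 .$$

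Then $\sum_iR_i=2W$ and $\sum_iv_i=2$. Let $f(t)=Ee^{\iota tW}$.

In $e^{\iota tW}=e^{\iota t(W-R_i)}e^{\iota tR_i}$, the first factor is free of $\xi_i$, and the second is within $t^2R_i^2/2$ of $1+\iota tR_i$. Since $R_i$ integrates to zero over $\xi_i$,

$$\big|E(R_ie^{\iota tW})-\iota t\,E\{V_ie^{\iota t(W-R_i)}\}\big|\le t^2E|R_i|^3/2 .$$

Replacing $V_i$ by $v_i$ costs at most $|t|\,\|V_i-v_i\|$. Replacing $W-R_i$ by $W$ then costs at most $t^2v_iE|R_i|\le t^2E|R_i|^3$. Because $f'(t)=(\iota/2)\sum_iE(R_ie^{\iota tW})$, summation gives

$$|f'(t)+tf(t)|\le A|t|+Bt^2,\qquad A=\sum_i\|V_i-v_i\|,\quad B=\sum_iE|R_i|^3 .$$

Integrating the derivative of $e^{t^2/2}f(t)$, we obtain

$$|f(t)-e^{-t^2/2}|\le (A+B|t|)\,e^{-t^2/2}\int_0^{|t|}ue^{u^2/2}\,du\le A+B|t|.\tag{S.1}$$

It remains to show that $A\to0$ and $B\to0$.

**Step 3: Moments of one pair.** Let $d_i=2/m$ for $i\le m$, and $d_i=2/n$ for $i>m$. Then $\sum_id_i=4$, and (2.3) gives

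$$\varepsilon\overset{\rm def}{=}\nu_4^{1/2}\sum_id_i^2\to0 .$$

We have $\sum_{i<j}Ew_{ij}^2=1$, and at least $1/(d_id_j)$ pairs are of the same kind as $\{i,j\}$. Thus $Ew_{ij}^2\le d_id_j$. We claim that, for all $i\ne j$,

$$Ew_{ij}^4\le\nu_4d_i^2d_j^2,\qquad \|E(w_{ij}w_{i'j}\mid\xi_i,\xi_i')\|\le\nu_3^{1/2}d_id_j,\qquad \|E(w_{ij}^2\mid\xi_i)\|\le\nu_4^{1/4}d_id_j .\tag{S.2}$$

The first two bounds follow from the definitions of $\nu_4$ and $\nu_3$. For the third, put

$$M(u_1,\dots,u_4)=E\{\psi_i(u_1)\cdots\psi_i(u_4)\},\qquad C(u_1,u_2)=E\{\psi_j(u_1)\psi_j(u_2)\}.$$

Choose $i^*\ne i$ in the same sample as $i$, and $j^*\neq j$ in the same sample as $j$. Writing each kernel as an integral, Fubini's theorem and the Cauchy–Schwarz inequality give

$$\begin{aligned}\|E(\varphi_{ij}^2\mid\xi_i)\|^2&=\int M(u_1,\dots,u_4)\,C(u_1,u_2)\,C(u_3,u_4)\,d\mu^4\\ &\le\Big(\int M^2d\mu^4\Big)^{1/2}\int C^2d\mu^2=(E\varphi_{ii^*}^4)^{1/2}\,E\varphi_{jj^*}^2 .\end{aligned}$$

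Since $a_{ij}^2\le a_{ii^*}a_{jj^*}$, it follows that

$$\|E(w_{ij}^2\mid\xi_i)\|^2\le(Ew_{ii^*}^4)^{1/2}Ew_{jj^*}^2\le\nu_4^{1/2}d_i^2d_j^2 .$$

**Step 4: Moments of one row.** If $(\alpha_j,\beta_j)$ are independent bounded random vectors with mean zero, then

$$E\Big\{\Big(\sum_j\alpha_j\Big)^2\Big(\sum_j\beta_j\Big)^2\Big\}\le\sum_jE(\alpha_j^2\beta_j^2)+\Big(\sum_jE\alpha_j^2\Big)\Big(\sum_jE\beta_j^2\Big)+2\Big\{\sum_jE(\alpha_j\beta_j)\Big\}^2 .\tag{S.3}$$

Indeed, a term on the left vanishes if some index occurs exactly once. The right side consists of all the other terms, together with some nonnegative diagonal ones.

Fix $i$. We apply (S.3) twice, conditionally on $(\xi_i,\xi_i')$ and with $j\ne i$. Each time, we then take expectations and use (S.2) with the triangle inequality for $\|\cdot\|$.

First take $\alpha_j=\beta_j=w_{ij}$. This gives

$$ER_i^4\le\nu_4d_i^2\sum_jd_j^2+3\big(4\nu_4^{1/4}d_i\big)^2=(\varepsilon+48)\,\nu_4^{1/2}d_i^2 .$$

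Next take $\alpha_j=w_{ij}$ and $\beta_j=w_{i'j}$. Given $(\xi_j)_{j\ne i}$, the two sums are independent copies of $R_i$, so the left side of (S.3) has expectation $EV_i^2$. The middle term on the right has expectation $v_i^2$, because $\xi_i$ and $\xi_i'$ are independent. Finally, $E(w_{ij}^2w_{i'j}^2)=\|E(w_{ij}^2\mid\xi_j)\|^2$, to which (S.2) applies with $i$ and $j$ exchanged. Hence

$$\|V_i-v_i\|^2=EV_i^2-v_i^2\le\nu_4^{1/2}d_i^2\sum_jd_j^2+2\big(4\nu_3^{1/2}d_i\big)^2=(\varepsilon+32\nu_3)\,d_i^2 .$$

Summing over $i$, we conclude that

$$A\le4(\varepsilon+32\nu_3)^{1/2}\to0,\qquad B^2\le\Big(\sum_iER_i^2\Big)\Big(\sum_iER_i^4\Big)\le2\varepsilon(\varepsilon+48)\to0 .$$

The theorem follows from (S.1) and Lévy's continuity theorem. ∎

### S2. Proof of Theorem 2

Section S1 shows, without using $H_0$, that $\widehat T_1/s$ is asymptotically standard normal. Subtract $G_k(Z_{rk})$ from the indicators in (2.1). They become $\psi_i+D_k$ for $i\le m$, and $\psi_i$ for $i>m$. Expanding the products gives

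$$\widehat Q-Q-\widehat T_1=\sum_i\pm d_i\,\frac1N\sum_r\lambda_{ir}+\frac1N\sum_r(\kappa_r-Q),$$

with the plus sign for $i\le m$ and the minus sign otherwise. Here $E\kappa_r=Q$.

Given the reference sample, the terms indexed by $i$ are independent and centered. Given $\xi_i$, the $\lambda_{ir}$ are independent and identically distributed. The mean square of the right side is therefore at most

$$\sum_id_i^2\left\{\|E(\lambda_{i1}\mid\xi_i)\|^2+\frac{E\lambda_{i1}^2}{N}\right\}+\frac{\operatorname{var}(\kappa_1)}N .$$

Under (C1), this is $O(\nu_5)=o(s^2)$. ∎

### S3. Proof of Proposition 1

Since $F=G$, the hypothesis $H_0$ holds and $\nu_5=0$. Condition (C1) is clear.

Let $\mathbf e_i=(1-2\xi_{ik})_{k\le p}$. This vector has mean zero and covariance matrix $\Sigma=(1-\delta^2)I_p+\delta^2\mathbf 1\mathbf 1^{\mathrm T}$, and $\varphi_{ij}=\mathbf e_i^{\mathrm T}\mathbf e_j/8$. One eigenvalue of $\Sigma$ is asymptotic to $m^4$, and the others equal $1-\delta^2$. Thus

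$$\sigma_{ij}^2=\operatorname{tr}(\Sigma^2)/64\sim m^{12}/64,\qquad \nu_3=3\operatorname{tr}(\Sigma^4)/\operatorname{tr}^2(\Sigma^2)=O(m^{-8}).$$

Given the signs of all three samples, $\varphi_{ij}$ and $\omega_{ij}(\mathbf z_1)$ are sums of $p$ independent terms, each bounded by one and with mean $O(\delta^2)$. By (S.3), their $L^4$ norms are $O(p^{1/2}+p\delta^2)=O(m^6)$. Hence $\nu_1$ and $\nu_4$ are bounded, and $\nu_2\le\nu_4$ by Jensen's inequality. This verifies (C2)–(C4).

Let $\eta_i$ be the sign used for $\xi_i$, and $\zeta_r$ the sign used for $\mathbf z_r$. Given all the signs, $b_{ijr}$ is a sum of $p$ independent terms, each bounded by one and with mean

$$\frac{1+\delta\zeta_r}2\cdot\frac{\delta(\eta_i-\bar\eta^{(ij)})}2\cdot\frac{1+\delta\eta_j}2 .$$

Therefore $\|b_{ijr}-m^8(\eta_i-\bar\eta^{(ij)})/8\|=O(m^6)$, uniformly in the indices. It follows that

$$E\big|b_{ijr}b_{jiq}-m^{16}g_{ij}/64\big|=O(m^{14}),\qquad g_{ij}=(\eta_i-\bar\eta^{(ij)})(\eta_j-\bar\eta^{(ji)}).$$

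The average of $g_{ij}$ over the mixed pairs is zero, because each factor sums to zero over its own sample. Within one sample, let $c_i$ be $\eta_i$ minus the sample mean of the signs, and let $S^2=\sum_i c_i^2/(m-1)$. Then

$$g_{ij}=c_ic_j+\frac{m-1}{(m-2)^2}(c_i+c_j)^2 .$$

The averages of $c_ic_j$ and $(c_i+c_j)^2$ over pairs are $-S^2/m$ and $2(m-2)S^2/m$. Hence $g_{ij}$ averages to $S^2/(m-2)$, where $S^2\to1$ in probability.

The within-sample pairs carry a fraction $1/2+o(1)$ of $\sum_{i<j}a_{ij}^2$. By (2.2) and (3.1),

$$\widehat s^{\,2}/s^2=m^3\{1/2+o_p(1)\}+O_p(m^2).$$

Theorem 1 now gives $\widehat Q/\widehat s\to0$ in probability. ∎
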